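# Beyond error exponents: Exact asymptotics of inconclusive hypothesis testing for full-rank quantum states above a fidelity threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ji and Regula showed that a quantum test with a vanishing probability of being inconclusive can attain both relative entropy error exponents at once. We prove that the trade-off also disappears for the error probabilities themselves. Consider $n$ copies of one of two distinct, full-rank, finite-dimensional states of fidelity $F$. Prescribe inconclusive probabilities under the two hypotheses that stay away from one and whose product is exponentially larger than $F^n$. Then a single test attains both Neyman–Pearson errors up to a factor $1+o(1)$. This covers constant, polynomially small and a range of exponentially small inconclusive probabilities, and the constant $F$ cannot be lowered in general. For the same states, one measurement attains both $n$-copy measured relative entropies up to an additive $o(1)$. We also prove a dimension-independent one-shot bound for arbitrary compact convex sets of finite-dimensional states.

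## I. Introduction

In binary quantum hypothesis testing, one receives many copies of a state and must decide whether it is $\rho$ or $\sigma$. The quantum Stein's lemma [2] gives the best decay rate of either error when the other is only required to be small. The quantum Hoeffding bound [3] shows that a two-outcome test cannot have both rates.

Ji and Regula [1, Proposition 1] showed that a third, inconclusive outcome of vanishing probability removes this obstruction: the exponents $D(\sigma\|\rho)$ and $D(\rho\|\sigma)$ become simultaneously achievable. This determines the errors up to factors $e^{o(n)}$. It leaves open whether anything is lost by merging two optimal tests, which generally do not commute, into one measurement.

We show that asymptotically nothing is lost, provided that the states have full rank and the inconclusive probabilities stay above a threshold set by the fidelity and away from one. The errors of one three-outcome test then match those of two separately optimised two-outcome tests, including the constant prefactors.

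### A. Prior works

The protocol of [1] adapts the sequential test of Li, Tan and Tomamichel [4]. For exponentially small inconclusiveness, [1] gives inner and outer bounds on the exponents and conjectures that the outer bound is tight. Classical counterparts include almost-fixed-length tests and second-order expansions for sequential tests [5].

Two-outcome quantum tests are understood much more precisely. The second-order term in Stein's lemma is due to Li and to Tomamichel and Hayashi [6]. For the third-order term, Cheng and Liu proved the converse [7], and Grootveld and Wilde the achievability [8]. Cheng and Liu also compared the minimum error with a harmonic mean of the Nussbaum–Szkoła distributions [9]. Nuradha, Bhalerao, Hirche, Wilde and Xu [10] sharpened this comparison to obtain the Chernoff prefactor, and we use their inequality. These results concern one test at a time, whereas our subject is the compatibility of two tests.

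We also use Alberti's formula for the fidelity [11] and the Efron–Stein argument [12]. In Lemma S5 we add an anti-Hermitian part to a damping operator so that it respects $\sigma$. That device is borrowed from the Gibbs samplers of Chen, Kastoryano and Gilyén [13].

### B. Structure of the paper

Section II presents the results for many copies of two states and the ideas behind them. Section III treats composite hypotheses. All proofs are in the Appendix.

## II. Asymmetric hypothesis testing

### A. Setting

In this section, $\rho\neq\sigma$ are full-rank states on $\mathbb C^d$. Write $\rho_n=\rho^{\otimes n}$, $\sigma_n=\sigma^{\otimes n}$ and $F=\|\sqrt\rho\sqrt\sigma\|_1^2$. Logarithms are natural.

A three-outcome test consists of $M,N\geq0$ with $M+N\leq1$. Outcome $M$ guesses $\rho$, outcome $N$ guesses $\sigma$, and the remaining outcome is inconclusive. As in [1], the conclusive probabilities and conditional errors are
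$$\pi_n(\rho)=\operatorname{Tr}\rho_n(M+N),\qquad \pi_n(\sigma)=\operatorname{Tr}\sigma_n(M+N),$$
$$\bar\alpha_n=\frac{\operatorname{Tr}\rho_nN}{\pi_n(\rho)},\qquad \bar\beta_n=\frac{\operatorname{Tr}\sigma_nM}{\pi_n(\sigma)}.$$
Our benchmarks are the Neyman–Pearson errors
$$\beta_n^*(\varepsilon)=\min_{0\le T\le1}\{\operatorname{Tr}\sigma_nT:\operatorname{Tr}\rho_n(1-T)\le\varepsilon\},$$
$$\alpha_n^*(\delta)=\min_{0\le S\le1}\{\operatorname{Tr}\rho_nS:\operatorname{Tr}\sigma_n(1-S)\le\delta\}.$$

### B. The classical case and quantum difficulties

For commuting states, the optimal $T$ and $S$ select opposite ends of the likelihood ratio ordering. Once the errors are small they satisfy $T+S\leq1$, and so they already form a three-outcome test. There is no such ordering for noncommuting states.

A standard remedy is to spend $m$ copies on a preliminary guess and then apply $T$ or $S$ to the rest. At fixed inconclusiveness, this lowers $-\log\bar\beta_n$ by an amount of order $m+\sqrt n\,e^{-cm}$, so it costs a polynomial factor. At exponentially small inconclusiveness, $m$ must be linear in $n$ and the exponents change.

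### C. Optimal error probabilities

Our main result removes these losses.

**Proposition 1.** *Let $\rho\ne\sigma$ have full rank, and let $\varepsilon_n,\delta_n\in(0,1)$ satisfy*
$$\limsup_{n\to\infty}\max\{\varepsilon_n,\delta_n\}<1,\qquad \liminf_{n\to\infty}(\varepsilon_n\delta_n)^{1/n}>F.\tag{1}$$
*For all large $n$ there is a three-outcome test with $\pi_n(\rho)=1-\varepsilon_n$, $\pi_n(\sigma)=1-\delta_n$ and*
$$\bar\alpha_n=(1+o(1))\,\frac{\alpha_n^*(\delta_n)}{1-\varepsilon_n},\qquad \bar\beta_n=(1+o(1))\,\frac{\beta_n^*(\varepsilon_n)}{1-\delta_n}.\tag{2}$$
*Conversely, any tests with these conclusive probabilities and $\bar\alpha_n=o(\varepsilon_n/n)$ satisfy $\bar\beta_n\geq(1-o(1))\beta_n^*(\varepsilon_n)/(1-\delta_n)$. The same holds with the hypotheses exchanged.*

The converse needs some condition on $\bar\alpha_n$ to exclude the choice $M=0$. The errors in (2) meet the stated condition by an exponential margin.

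Through (2), asymptotic formulas for two-outcome tests carry over to both errors of a single test. For example, [8, Theorem 2.1] and the quantum Hoeffding bound [3] give the following. Here $V$ is the relative entropy variance, which is positive for our states, $\Phi$ is the standard normal distribution function, and
$$H_K(\sigma\|\rho)=\sup_{0<v<1}\frac{-\log Q_v-(1-v)K}{v},\qquad Q_v=\operatorname{Tr}\rho^{1-v}\sigma^v.$$

**Corollary 2.** *Let $\rho\ne\sigma$ have full rank. For fixed inconclusive probabilities $\varepsilon,\delta\in(0,1)$, one sequence of tests attains*
$$-\log\bar\alpha_n=nD(\sigma\|\rho)+\sqrt{nV(\sigma\|\rho)}\,\Phi^{-1}(\delta)+\tfrac12\log n+O(1),$$
$$-\log\bar\beta_n=nD(\rho\|\sigma)+\sqrt{nV(\rho\|\sigma)}\,\Phi^{-1}(\varepsilon)+\tfrac12\log n+O(1).$$
*For $\varepsilon_n=e^{-nK}$ and $\delta_n=e^{-nL}$ with $K,L>0$ and $K+L<-\log F$, one sequence attains the exponents $H_L(\rho\|\sigma)$ and $H_K(\sigma\|\rho)$, with the optimal prefactors given by (2).*

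### D. The fidelity threshold

The second condition in (1) is a real restriction.

**Proposition 3.** *Let $\rho,\sigma$ have full rank, and suppose that $q=\max\{Q_{1/3},Q_{2/3}\}$ satisfies $q^3<F^2$. This holds near any pair of distinct nonorthogonal pure states. Let $\varepsilon_n=\delta_n=x^{n/2}$ with $q^3/F<x<F$. Then $\alpha_n^*(\delta_n)$ and $\beta_n^*(\varepsilon_n)$ are exponentially smaller than $F^n$. However, all tests with at most these inconclusive probabilities have $\max\{\bar\alpha_n,\bar\beta_n\}\geq(\frac14-o(1))F^n$.*

In particular, the conjecture in [1, Section S3] holds when $K+L<-\log F$ and can fail just beyond this range.

### E. Sorting the hypotheses without consuming copies

When the inconclusive probabilities decay at most polynomially, we replace the preliminary guess by an instrument that keeps all $n$ copies.

**Proposition 4.** *Let $\rho\ne\sigma$ have full rank, and fix $\eta>0$ and $k\in\mathbb N$. For all large $n$ there are operators $X,Y$ with $X^\dagger X+Y^\dagger Y\leq1$ such that*
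$$\|(1-X)\sqrt{\rho_n}\|_2\leq n^{-k},\qquad X\sigma_nX^\dagger\leq(1+\eta)\sigma_n,$$
$$\|(1-Y)\sqrt{\sigma_n}\|_2\leq n^{-k},\qquad Y\rho_nY^\dagger\leq(1+\eta)\rho_n.$$

Each hypothesis enters its own branch almost undisturbed. The operator inequalities control the other branch, even on exponentially rare events. If the spectra of $\rho$ and $\sigma$ differ, measuring the Young diagram [14] already has these properties. Our construction also covers equal spectra.

The instrument improves the accuracy of [1, Corollary 2] from $o(n)$ to $o(1)$, when compared with the measured relative entropy $D_{\mathbb M}$.

**Corollary 5.** *For full-rank $\rho\ne\sigma$, there are measurements $\mathcal M_n$ such that both*
$$D(\mathcal M_n(\rho_n)\|\mathcal M_n(\sigma_n))=D_{\mathbb M}(\rho_n\|\sigma_n)-o(1),$$
$$D(\mathcal M_n(\sigma_n)\|\mathcal M_n(\rho_n))=D_{\mathbb M}(\sigma_n\|\rho_n)-o(1).$$

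The reason behind Proposition 4 is geometric. An operation commuting with $\sigma_n$ cannot separate $\rho$ from its rotations $\sigma^{it}\rho\sigma^{-it}$, and likewise with the states exchanged. The two branches therefore compete where the closures of these two orbits meet. Each orbit spends a null set of times there, so damping this region costs arbitrarily little.

When inconclusiveness decays faster than every polynomial, we instead locate the rare events that the Neyman–Pearson tests reject. These are spread along two similar orbits, and the same geometric fact makes them asymptotically orthogonal.

## III. Composite hypothesis testing

A weaker form of compatibility needs neither tensor powers nor full rank. Let $\mathcal R,\mathcal S$ be compact convex sets of states on a finite-dimensional space, and let $F_*$ be the largest fidelity between them. Say that $0\le M,N\le1$ have *parameters* $(\alpha,\beta,\varepsilon,\delta)$ if, for all $\rho\in\mathcal R$ and $\sigma\in\mathcal S$,
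$$\operatorname{Tr}\rho N\le\alpha,\quad\operatorname{Tr}\sigma M\le\beta,\quad\operatorname{Tr}\rho(1-M)\le\varepsilon,\quad\operatorname{Tr}\sigma(1-N)\le\delta.$$

**Proposition 6.** *Suppose that two tests $T,S$, with no condition on $T+S$, have parameters $(\alpha,\beta,\varepsilon,\delta)$, where $\varepsilon,\delta>0$. Then some three-outcome test has parameters $(\alpha,\beta,\theta\varepsilon,\theta\delta)$, where*
$$\theta=2+\frac{\sqrt\alpha+\sqrt\beta+\sqrt{F_*}}{\sqrt{\varepsilon\delta}}.$$
*The constant $2$ cannot be lowered. Conversely, a three-outcome test with parameters $(\alpha,\beta,\varepsilon,\delta)$ can exist only if*
$$\sqrt{F_*}\leq\sqrt\alpha+\sqrt\beta+\sqrt{\varepsilon\delta}.\tag{3}$$

If all four parameters of $T,S$ vanish along a sequence of problems, then so does $\sqrt{F_*}\leq\sqrt\varepsilon+\sqrt\beta$. After replacing $\varepsilon$ and $\delta$ by their maximum, we get $\theta\varepsilon\to0$. Thus both Stein exponents are simultaneously achievable, with vanishing inconclusiveness, for every sequence of such sets.

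## IV. Discussion

For full-rank states and under condition (1), inconclusive testing separates asymptotically into two conventional problems. This uses the tensor-power structure. The factor $2$ in Proposition 6 shows that near-orthogonality of the hypotheses would not suffice.

Our proof gives no rate for the $o(1)$ terms and no efficient implementation. The fidelity threshold is exact for the pairs in Proposition 3, but we do not claim this for every pair. It would be useful to find the full range of validity of (2) for a given pair, including states with unequal supports.

---

# Appendix

Section S1 collects properties of two-outcome tests. Section S2 proves Propositions 3 and 6, and Section S3 proves Proposition 4 and Corollary 5. Section S4 studies tests with very small rejection probability. Section S5 combines these results to prove Proposition 1.

Except in Lemma S3 and the proof of Proposition 6, the states $\rho\neq\sigma$ have full rank. Constants $c,C>0$ do not depend on $n$ and may change between occurrences. We write $n^{-\omega(1)}$ for a quantity that decays faster than every power of $n$.

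## S1. Conventional tests

### A. Notation and known bounds

Let
$$R(\gamma)=\min_{0\le T\le1}\big[\operatorname{Tr}\rho_n(1-T)+\gamma\operatorname{Tr}\sigma_nT\big].$$
The function $\beta_n^*$ is continuous, convex and strictly decreasing on $[0,1]$. For $\varepsilon\in(0,1)$, choose a subgradient $-1/\gamma$ at $\varepsilon$ and put $\kappa=\gamma\beta_n^*(\varepsilon)$. Then
$$R(\gamma)=\varepsilon+\kappa,\qquad\beta_n^*(\varepsilon+x)\geq\beta_n^*(\varepsilon)(1-x/\kappa).\tag{S1}$$
With $\Theta=\rho_n-\gamma\sigma_n$, there is an optimal test $T=\{\Theta>0\}+s\{\Theta=0\}$ with $s\in[0,1]$, where braces denote spectral projections. We call it the Neyman–Pearson test at level $\varepsilon$.

The Chernoff inequality [15] states that $R(\gamma)\le\gamma^vQ_v^n$ for all $\gamma>0$ and $v\in[0,1]$. Choosing $\gamma$ to make the right-hand side equal to $\varepsilon$, and using $Q_{1/2}^2\le F$, gives
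$$\beta_n^*(\varepsilon)\leq F^n/\varepsilon,\qquad\beta_n^*(\varepsilon)\leq Q_{1/3}^{3n}/\varepsilon^2.\tag{S2}$$

Let $\Delta(A)=\sigma_nA\rho_n^{-1}$, which is a positive operator for the Hilbert–Schmidt inner product. Put
$$h(x)=\frac{x}{1+x},\qquad\operatorname{Har}(\gamma)=\langle\sqrt{\rho_n},h(\gamma\Delta)\sqrt{\rho_n}\rangle.$$
Theorem 4.18 of [10], applied to $\rho_n$ and $\gamma\sigma_n$, states that for all $\gamma>0$ and $v\in(0,1)$,
$$0\le R(\gamma)-\operatorname{Har}(\gamma)\le\tfrac12\gamma^v\Big[\operatorname{Tr}\big(\rho^{(1-v)/2}\sigma^{v/2}\big)^2\Big]^n.\tag{S3}$$

### B. Two properties of Neyman–Pearson tests

Fix $\Lambda\geq1$ with $\rho\le\Lambda\sigma$ and $\sigma\le\Lambda\rho$.

**Lemma S1.** *For all $n$ and $\varepsilon\in(0,1)$,*
$$\varepsilon(1-\varepsilon)\le3\Lambda n\kappa,\qquad\kappa\,(1-\beta_n^*(\varepsilon))\le3\Lambda n\varepsilon.$$

**Proof.** Let $P=\{\Theta>0\}$, $p=\operatorname{Tr}\rho_nP$ and $\kappa_0=\gamma\operatorname{Tr}\sigma_nP\le\kappa$. Since $P$ attains $R(\gamma)$, we have $\varepsilon\le1-p\le\varepsilon+\kappa$.

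Let $\mathcal E_i$ be the adjoint of the channel that replaces the $i$th system by $\rho$. These maps are commuting orthogonal projections for the inner product $\operatorname{Tr}\rho_nA^\dagger B$. Their product projects onto multiples of the identity. Put $P_i=\mathcal E_i(P)$. The inequality $1-\prod_i\mathcal E_i\le\sum_i(1-\mathcal E_i)$ gives
$$p(1-p)\le\sum_i\operatorname{Tr}\rho_nP(1-P_i).$$

We have $0\le P_i\le1$, $\operatorname{Tr}\rho_nP_i=p$ and $\gamma\operatorname{Tr}\sigma_nP_i\le\Lambda\kappa_0$. Write $\rho_nP=\Theta_++\gamma\sigma_nP$. The two resulting terms satisfy
$$\operatorname{Tr}\Theta_+(1-P_i)\le\operatorname{Tr}\Theta(P-P_i)\le(\Lambda-1)\kappa_0$$
and, by Cauchy–Schwarz,
$$\gamma\,|\operatorname{Tr}\sigma_nP(1-P_i)|\le(1+\sqrt\Lambda)\kappa_0.$$
Hence $\varepsilon(1-\varepsilon-\kappa)\le p(1-p)\le2\Lambda n\kappa$, which gives the first claim.

Now exchange the states. The test $1-T$ is optimal at level $\beta_n^*(\varepsilon)$, with error $\varepsilon$ and with $1/\gamma$ in place of $\gamma$. The first claim then becomes the second. ∎

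**Lemma S2.** *The Neyman–Pearson test satisfies $\|\sqrt{\rho_n}\,T\sqrt{\sigma_n}\|_1\le(n+1)^{2d^2}F^{n/2}$.*

**Proof.** Put
$$U=\sqrt{\rho_n}\,T\sqrt{\sigma_n},\quad U_0=\sqrt{\rho_n}\sqrt{\sigma_n},\quad A=\sqrt{\rho_n}\,T\sqrt{\rho_n},\quad B=\gamma\sqrt{\sigma_n}(1-T)\sqrt{\sigma_n}.$$
From $T\Theta(1-T)=0$ we obtain $AU+UB=AU_0$. Let $\Pi_a$ and $\Pi'_b$ be the eigenprojections of $A$ and $B$. Then $\Pi_0U=0$, and for $a>0$,
$$\Pi_aU\Pi'_b=\frac a{a+b}\,\Pi_aU_0\Pi'_b.$$
Each block therefore has trace norm at most $F^{n/2}$. Both $A$ and $B$ lie in the algebra of permutation-invariant operators, whose dimension is at most $(n+1)^{d^2}$. So each has at most that many distinct eigenvalues, and summing the blocks proves the claim. ∎

## S2. Merging two tests

For $0\le T\le1$ and $G\ge0$, define $T_G=\sqrt T(1+\sqrt TG\sqrt T)^{-1}\sqrt T$. Then
$$T-TGT\le T_G\le T,\qquad 0\le T_G\le(1+G)^{-1}.\tag{S4}$$
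The first pair of inequalities follows from $1-x\le(1+x)^{-1}\le1$. For invertible $T$, the last follows from $T_G=(T^{-1}+G)^{-1}$, and it extends to all $T$ by continuity.

**Lemma S3.** *Let $\rho,\sigma$ be any states and $T,S$ any tests. Suppose that $x,y>0$ and $\sqrt{xy}\ge\|\sqrt\rho\,TS\sqrt\sigma\|_1$. Then there is a three-outcome test with*
$$M\le T,\qquad N\le S,\qquad\operatorname{Tr}\rho(T-M)\le x,\qquad\operatorname{Tr}\sigma(S-N)\le y.$$

**Proof.** By compactness, we may assume that the hypothesis holds strictly. Alberti's formula [11] states that, for $A,B\geq0$,
$$\inf_{G>0}\operatorname{Tr}(AG)\operatorname{Tr}(BG^{-1})=\|\sqrt A\sqrt B\|_1^2.$$
For $A=T\rho T$ and $B=S\sigma S$, polar decomposition shows that the right-hand side is $\|\sqrt\rho\,TS\sqrt\sigma\|_1^2$. After rescaling, some $G>0$ thus has $\operatorname{Tr}AG\le x$ and $\operatorname{Tr}BG^{-1}\le y$. Take $M=T_G$ and $N=S_{G^{-1}}$. The claims follow from (S4) and $(1+G)^{-1}+(1+G^{-1})^{-1}=1$. ∎

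We will estimate the trace norm through the identity
$$TS=(1-T)(1-S)+T+S-1.\tag{S5}$$

**Proof of Proposition 6.** By (S5) and Hölder's inequality, every pair $\rho\in\mathcal R$, $\sigma\in\mathcal S$ satisfies
$$\|\sqrt\rho\,TS\sqrt\sigma\|_1\le\sqrt{\varepsilon\delta}+\sqrt\beta+\sqrt\alpha+\sqrt{F_*}=(\theta-1)\sqrt{\varepsilon\delta}.$$
For each such pair and each $p\in[0,1]$, Lemma S3 gives a three-outcome test with $M\le T$, $N\le S$ and
$$\frac p\varepsilon\operatorname{Tr}\rho(T-M)+\frac{1-p}\delta\operatorname{Tr}\sigma(S-N)\le\theta-1.$$
The left-hand side is affine in $(M,N)$ and in $(p\rho,(1-p)\sigma)$, and both range over compact convex sets. By the minimax theorem, one test works for all $p,\rho,\sigma$. Taking $p=0$ and $p=1$ proves achievability. Inequality (3) is the monotonicity of the fidelity under the three-outcome measurement.

For optimality of the constant, work in $\mathbb C^3$ with
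$$|a\rangle=\sqrt{1-\varepsilon}\,|0\rangle+\sqrt\varepsilon\,|2\rangle,\qquad|b\rangle=\sqrt{1-\varepsilon}\,|1\rangle+\sqrt\varepsilon\,|2\rangle.$$
Let $T=|a\rangle\langle a|$, $S=|b\rangle\langle b|$, and
$$\rho=(1-p)|0\rangle\langle0|+\tfrac p2(1-S),\qquad\sigma=(1-p)|1\rangle\langle1|+\tfrac p2(1-T).$$
As $p\downarrow0$, the fidelity vanishes and $T,S$ have parameters $(0,0,\varepsilon+o(1),\varepsilon+o(1))$.

An error-free three-outcome test must have $M=(1-x)T$ and $N=(1-y)S$. The condition $M+N\le1$ requires $xy\ge(1-x)(1-y)\varepsilon^2$, so $\max\{x,y\}\ge\varepsilon/(1+\varepsilon)$. One of its last two parameters is therefore at least $2\varepsilon/(1+\varepsilon)-o(1)$. Now let $\varepsilon\downarrow0$. ∎

**Proof of Proposition 3.** Distinct nonorthogonal pure states have $q=F\in(0,1)$, and the strict inequality $q^3<F^2$ persists nearby by continuity. By (S2) and its mirror image, both Neyman–Pearson errors are at most $(q^3/x)^n$, where $q^3/x<F$. On the other hand, monotonicity of the fidelity gives
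$$F^{n/2}\le\sqrt{\bar\alpha_n}+\sqrt{\bar\beta_n}+x^{n/2}.$$
Since $x<F$, the claim follows. ∎

## S3. The sorting instrument

### A. Operators from tomography

Measure each copy with the POVM $d\,|x\rangle\langle x|\,\mathrm dx$, where $\mathrm dx$ is the uniform probability measure on unit vectors. The estimate
$$\hat\tau=\frac1n\sum_{i=1}^n\big((d+1)|x_i\rangle\langle x_i|-1\big)$$
is unbiased. It lies in a fixed compact, unitarily invariant set $\mathcal K$ of Hermitian matrices that contains all states. Distances on $\mathcal K$ are Hilbert–Schmidt distances. Hoeffding's concentration inequality gives, uniformly over states $\tau$,
$$\Pr\nolimits_{\tau^{\otimes n}}(\|\hat\tau-\tau\|_2\ge r)\le Ce^{-cnr^2}.\tag{S6}$$

For a bounded Borel function $f$ on $\mathcal K$, let $\mathsf E(f)$ be the integral of $f(\hat\tau)$ against the $n$-copy POVM. This map is positive and unital. It satisfies the Kadison and Choi inequalities [16],
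$$\mathsf E(f)^\dagger\mathsf E(f)\le\mathsf E(|f|^2),\qquad\mathsf E(g)^{-1}\le\mathsf E(1/g)\quad\text{if }\inf g>0.\tag{S7}$$

Write $\tau(t)=\sigma^{it}\tau\sigma^{-it}$. By covariance of the POVM, $\sigma_n^{-it}\mathsf E(f)\sigma_n^{it}$ is the operator associated with the function $\tau\mapsto f(\tau(t))$. Functions invariant under this flow thus give operators commuting with $\sigma_n$. If $f$ is a polynomial in the matrix entries, analytic continuation in $t$ gives
$$\sigma_n^{-1/2}\mathsf E(f)\sigma_n^{1/2}=\mathsf E(f^\sharp),\qquad f^\sharp(\tau)=f(\sigma^{1/2}\tau\sigma^{-1/2}).\tag{S8}$$

### B. Two orbits

For $v,v'\in[0,1)$, define the states
$$\tau_v=\frac{\sigma^{v/2}\rho^{1-v}\sigma^{v/2}}{Q_v},\qquad\tau'_{v'}=\frac{\rho^{v'/2}\sigma^{1-v'}\rho^{v'/2}}{Q_{1-v'}}.$$
Let $\Gamma$ and $\Gamma'$ be the closures of $\{\sigma^{it}\tau_v\sigma^{-it}\}_{t\in\mathbb R}$ and $\{\rho^{it}\tau'_{v'}\rho^{-it}\}_{t\in\mathbb R}$. Put $Z=\Gamma\cap\Gamma'$. For $r>0$, cover $\mathcal K$ by the sets
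$$\mathcal B_0(r)=\{\operatorname{dist}(\cdot,\Gamma)\le r\ \text{and}\ \operatorname{dist}(\cdot,\Gamma')\le r\},$$
$$\mathcal B_1(r)=\{\operatorname{dist}(\cdot,\Gamma)\ge r\},\qquad\mathcal B_2(r)=\{\operatorname{dist}(\cdot,\Gamma')\ge r\}.$$
The compact sets $\mathcal B_0(r)$ decrease to $Z$ as $r\downarrow0$.

**Lemma S4.** *Suppose that $[\rho,\sigma]\neq0$ or that $v=v'=0$. Then $\rho\notin Z$, and for every $\tau\in\mathcal K$ the set $\{t:\tau(t)\in Z\}$ has Lebesgue measure zero. The same holds with the states exchanged.*

**Proof.** If the states commute and $v=v'=0$, then $Z$ is empty. Assume that they do not commute. The distance to $\rho$ is constant on $\Gamma'$, and $\tau'_{v'}\neq\rho$ because $\sigma^{1-v'}$ does not commute with $\rho$. Hence $\rho\notin\Gamma'$.

The function $u(\tau)=\operatorname{Tr}\tau\rho^{1-v}$ is constant on $\Gamma'$. Suppose that $\tau(t)\in Z$ on a set of positive measure. Then $\tau\in\Gamma$, and the analytic function $u(\tau(t))$ is constant. The orbit of $\tau$ is dense in $\Gamma$, since $\tau_v(t_j)\to\tau$ implies $\tau(-t_j)\to\tau_v$. So $u$ is constant on $\Gamma$.

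However, in an eigenbasis of $\sigma$ with eigenvalues $\mu_j$,
$$u(\tau_v(t))=\frac1{Q_v}\sum_{j,l}(\mu_j\mu_l)^{v/2}\,|(\rho^{1-v})_{jl}|^2\cos\Big(t\log\frac{\mu_j}{\mu_l}\Big).$$
All coefficients are nonnegative, and some nonzero frequency has a positive coefficient because the states do not commute. This function is not constant, a contradiction. ∎

### C. Construction

**Lemma S5.** *In the setting of Lemma S4, let $v=0$, and fix $\eta>0$ and an integer $k\geq1$. For every sufficiently small $r>0$ and every $n$, there are a bounded Borel function $g$ and an operator $X$ such that*
$$g\ge n^{-k}\ \text{on }\mathcal K,\qquad g\ge1\ \text{on }\mathcal B_0(r),\qquad g\ge n^k\ \text{on }\mathcal B_1(r),$$
$$X^\dagger X\le(1+\mathsf E(g))^{-1},\qquad X\sigma_nX^\dagger\le(1+\eta)\sigma_n,\qquad\|(1-X)\sqrt{\rho_n}\|_2=O(n^{-k}).$$

**Proof.** Since $\rho\notin Z$, we can choose $a>0$ so that the polynomial $p(\tau)=a[\operatorname{Tr}(\tau-\rho)^2]^k$ is at least $2$ on $Z$.

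Take continuous functions $\chi_m\downarrow1_Z$ on $\mathcal K$. The continuous functions
$$\tau\longmapsto\int_{\mathbb R}\frac{\chi_m(\tau(t))}{\cosh\pi t}\,\mathrm dt$$
decrease to zero by Lemma S4. By Dini's theorem, they do so uniformly. Approximate a suitable $\chi_m$ uniformly from above by a polynomial. This gives a polynomial $\chi$, real on Hermitian matrices, such that $\chi\ge1_Z$ on $\mathcal K$ and the corresponding integral is uniformly as small as we wish.

In an eigenbasis of $\sigma$, group the monomials of $\chi$ into a finite sum $\chi=\sum_\omega\chi_\omega$ with $\chi_\omega(\tau(t))=e^{i\omega t}\chi_\omega(\tau)$. On Hermitian matrices, $\overline{\chi_\omega}=\chi_{-\omega}$. Define
$$f=\sum_\omega\frac{\chi_\omega}{1+e^\omega}.$$
Then, on $\mathcal K$,
$$f+\bar f=\chi,\qquad f^\sharp(\tau)=\sum_\omega\frac{\chi_\omega(\tau)}{2\cosh(\omega/2)}=\int_{\mathbb R}\frac{\chi(\tau(t))}{2\cosh\pi t}\,\mathrm dt.$$
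We can therefore choose $\chi$ so that $\sup_{\mathcal K}|p^\sharp f^\sharp|\le1-(1+\eta)^{-1/2}$. For all small $r$, we have $p\chi\ge1$ on $\mathcal B_0(r)$. None of these choices depends on $n$.

Now put
$$b=n^{-k}+n^k1_{\mathcal B_1(r)},\qquad g=p\chi+b,\qquad J=\mathsf E(pf+b/2),\qquad X=(1+J)^{-1}.$$
The bounds on $g$ hold by construction. Since $J+J^\dagger=\mathsf E(g)\geq0$, the inverse exists, and
$$X^\dagger X=(1+\mathsf E(g)+JJ^\dagger)^{-1}\le(1+\mathsf E(g))^{-1}.$$

The function $b$ is invariant under the flow, so (S8) gives
$$\sigma_n^{-1/2}X\sigma_n^{1/2}=\big(1+\mathsf E(p^\sharp f^\sharp)+\tfrac12\mathsf E(b)\big)^{-1}.$$
The operator being inverted has Hermitian part at least $(1+\eta)^{-1/2}$. Its inverse thus has norm at most $(1+\eta)^{1/2}$, which is equivalent to $X\sigma_nX^\dagger\le(1+\eta)\sigma_n$.

Finally, $1-X=XJ$ and $\|X\|\le1$. By (S7),
$$\|(1-X)\sqrt{\rho_n}\|_2^2\le\operatorname{Tr}\rho_n\mathsf E(|pf+b/2|^2).$$
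Under $\rho_n$, (S6) shows that $p(\hat\tau)^2$ has mean $O(n^{-2k})$. It also shows that $\mathcal B_1(r)$ has exponentially small probability, because $\rho\in\Gamma$. The right-hand side is therefore $O(n^{-2k})$. ∎

**Proof of Proposition 4.** Take $v=v'=0$. Apply Lemma S5 and its mirror image with $k+1$ in place of $k$ and a common $r$. This gives $(g,X)$ and $(g',Y)$. On each of the three sets $\mathcal B_j(r)$ we have $gg'\ge1$. By (S7), $\mathsf E(g')\ge\mathsf E(g)^{-1}$, and hence
$$X^\dagger X+Y^\dagger Y\le(1+\mathsf E(g))^{-1}+(1+\mathsf E(g)^{-1})^{-1}=1.$$
The other claims are those of Lemma S5. ∎

**Proof of Corollary 5.** Use Proposition 4 with $k=2$, and complete the instrument with a third outcome. After $X$, perform a measurement attaining $D_{\mathbb M}(\rho_n\|\sigma_n)$. After $Y$, perform one attaining $D_{\mathbb M}(\sigma_n\|\rho_n)$.

On outcomes following $X$, let $\varphi$ be the log-likelihood ratio that the first measurement has on $\rho_n,\sigma_n$, so that $|\varphi|\le n\log\Lambda$. Put $\varphi=-n$ on all other outcomes. Since $\|X\rho_nX^\dagger-\rho_n\|_1\le2n^{-2}$ and $X\sigma_nX^\dagger\le(1+\eta)\sigma_n$,
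$$\mathbb E_\rho\varphi\ge D_{\mathbb M}(\rho_n\|\sigma_n)-O(1/n),\qquad\mathbb E_\sigma e^\varphi\le1+\eta+e^{-n}.$$
The relative entropy of the outcomes is at least $\mathbb E_\rho\varphi-\log\mathbb E_\sigma e^\varphi$. The other direction is symmetric. Let $\eta$ tend to zero sufficiently slowly. ∎

## S4. Locating the rejected events

**Lemma S6.** *Suppose that $[\rho,\sigma]\ne0$, $\varepsilon_n=n^{-\omega(1)}$ and $\liminf\varepsilon_n^{1/n}>F$ along an infinite set of $n$. Let $T$ be the Neyman–Pearson test at level $\varepsilon_n$, and put*
$$\xi=(1-T)\sqrt{\rho_n},\qquad\nu_n(\mathcal B)=\operatorname{Tr}\xi\xi^\dagger\mathsf E(1_{\mathcal B}).$$
*Along a subsequence, there are $v\in[0,1)$ and $w_n>0$ such that*
$$\nu_n(\mathcal K)\le\varepsilon_n\le\sqrt n\,w_n,\qquad\min\{\varepsilon_n,\kappa\}\ge cw_n.\tag{S9}$$
*Moreover, for this $v$ and any $v'\in[0,1)$,*
$$\nu_n(\mathcal B_1(r))=n^{-\omega(1)}w_n\ \text{ for each }r>0,\qquad\lim_{r\downarrow0}\limsup_n\frac{\nu_n(\mathcal B_0(r))}{w_n}=0.\tag{S10}$$

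**Proof.** *Step 1: the scale.* The spectral distribution of $\log(\gamma\Delta)$ in the vector $\sqrt{\rho_n}$ is that of
$$\Sigma=\log\gamma+\ell_1+\dots+\ell_n.$$
Here the $\ell_i$ are i.i.d., take finitely many values, and have cumulant generating function $\psi(v)=\log Q_v$. They are not constant, since $\psi(0)=\psi(1)=0>\psi(1/2)$.

Let $v_n$ minimise $\gamma^vQ_v^n=\mathbb Ee^{v\Sigma}$ over $[0,1]$. Call the minimum $W_n$, and set $w_n=W_n/\sqrt n$. The Chernoff inequality gives $\|\xi\|_2^2\le\varepsilon_n\le R(\gamma)\le W_n$, which is the first part of (S9).

By (S2), $\beta_n^*(\varepsilon_n)\to0$. So (S1), (S3) and Lemma S1 give
$$\mathbb E\,h(e^\Sigma)=\operatorname{Har}(\gamma)\le R(\gamma)\le Cn\varepsilon_n=n^{-\omega(1)}.\tag{S11}$$
If $v_n=0$, then $\mathbb E\Sigma\ge0$, and the central limit theorem bounds the left-hand side below by $\frac14-o(1)$. Thus $v_n>0$ for large $n$.

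It follows that $\log\gamma+n\psi'(v_n)\le0$. Hence $W_n\le e^{-n\Psi(v_n)}$, where $\Psi(v)=v\psi'(v)-\psi(v)$. Since $W_n\ge\varepsilon_n$,
$$\limsup_n\Psi(v_n)<-\log F\le D(\sigma\|\rho)=\Psi(1).$$
We may therefore pass to a subsequence with $v_n\to v<1$. The minimiser is now interior. So $W_n=e^{-n\Psi(v_n)}$, and $\Sigma$ has mean zero under the tilted law $\mathrm d\mathbb P_*=W_n^{-1}e^{v_n\Sigma}\mathrm d\mathbb P$.

The Berry–Esseen theorem applies uniformly over tilts in $[0,1]$. For a sufficiently large constant $C_0$ and all large $n$, it gives
$$\sup_x\mathbb P_*(x\le\Sigma\le x+1)\le\frac C{\sqrt n},\qquad\mathbb P_*(|\Sigma|\le C_0)\ge\frac1{\sqrt n}.\tag{S12}$$
In particular, $\mathbb P(|\Sigma|\le C_0)\ge cw_n$. Together with (S11), this shows that $W_n=n^{-\omega(1)}$. Since $\Psi(v_n)\le Cv_n^2$, we obtain
$$nv_n^2/\log n\to\infty.\tag{S13}$$

*Step 2: replacing $\xi$ by an explicit operator.* We have
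$$\operatorname{Tr}\big(\rho^{(1-s)/2}\sigma^{s/2}\big)^2=Q_s-\tfrac12\big\|[\rho^{(1-s)/2},\sigma^{s/2}]\big\|_2^2.$$
The commutator is nonzero for $0<s<1$. After division by $s$, it tends to $\frac12[\sqrt\rho,\log\sigma]\ne0$ as $s\downarrow0$. At $s=v_n$, the trace is therefore at most $Q_{v_n}e^{-cv_n^2}$. By (S3) and (S13),
$$0\le R(a\gamma)-\operatorname{Har}(a\gamma)\le n^{-\omega(1)}w_n\qquad\text{for }a\in\{\tfrac12,1,2\}.\tag{S14}$$

Using $T$ as a trial test in $R$ gives
$$\kappa\ge R(2\gamma)-R(\gamma),\qquad\varepsilon_n\ge2R(\gamma/2)-R(\gamma).$$
The functions $h(2x)-h(x)$ and $2h(x/2)-h(x)$ are positive for $x>0$. Thus (S14) and $\mathbb P(|\Sigma|\le C_0)\ge cw_n$ prove the second part of (S9).

Let $\xi_0=h(\gamma\Delta)\sqrt{\rho_n}$. Completing the square gives
$$\begin{aligned}R(\gamma)&\ge\operatorname{Tr}\rho_n(1-T)^2+\gamma\operatorname{Tr}\sigma_nT^2\\&=\|\xi\|_2^2+\|(\gamma\Delta)^{1/2}(\sqrt{\rho_n}-\xi)\|_2^2\\&=\operatorname{Har}(\gamma)+\|(1+\gamma\Delta)^{1/2}(\xi-\xi_0)\|_2^2.\end{aligned}$$
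By (S14), $\|\xi-\xi_0\|_2^2=n^{-\omega(1)}w_n$. It suffices to prove (S10) with $\xi_0$ in place of $\xi$.

*Step 3: decomposition along the orbit.* Mellin inversion gives
$$h(x)=\int_{\mathbb R}m_n(t)\,x^{v_n/2+it}\,\mathrm dt,\qquad m_n(t)=\frac1{2\sin\pi(v_n/2+it)}.$$
Here $|m_n(t)|^{-2}=4\sin^2(\pi v_n/2)+4\sinh^2\pi t$, so $\int|m_n|\le C/v_n\le C\sqrt n$. Consequently,
$$\xi_0=\sqrt{W_n}\int_{\mathbb R}m_n(t)\phi_t\,\mathrm dt,\qquad\phi_t=W_n^{-1/2}(\gamma\Delta)^{v_n/2+it}\sqrt{\rho_n}.$$
Direct calculation gives $\phi_t\phi_t^\dagger=\tau_{v_n}(t)^{\otimes n}$. For large $n$, every $\tau_{v_n}(t)$ lies within $r/2$ of $\tau_v(t)\in\Gamma$. By (S6), $\|\mathsf E(1_{\mathcal B_1(r)})^{1/2}\phi_t\|_2$ is exponentially small, uniformly in $t$. Integrating proves the first part of (S10).

For the second part, let $I_r=\{t:\tau_v(t)\in\mathcal B_0(2r)\}$. If $t\notin I_r$, then $\tau_v(t)$ is at distance at least $r$ from $\mathcal B_0(r)$. These times again contribute only $n^{-\omega(1)}w_n$.

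For the remaining times, put $u(x)=\int_{I_r}m_n(t)e^{itx}\mathrm dt$. We use (S12), the Sobolev inequality on unit intervals, and Plancherel's theorem, in that order:
$$\begin{aligned}\Big\|\int_{I_r}m_n(t)\phi_t\,\mathrm dt\Big\|_2^2=\mathbb E_*|u(\Sigma)|^2&\le\frac C{\sqrt n}\sum_{j\in\mathbb Z}\sup_{[j,j+1]}|u|^2\\&\le\frac C{\sqrt n}\int_{\mathbb R}\big(|u|^2+|u'|^2\big)\\&\le\frac C{\sqrt n}\int_{I_r}(1+t^2)|m_n(t)|^2\,\mathrm dt.\end{aligned}$$

If $v>0$, then $|m_n(t)|^2\le Ce^{-2\pi|t|}$ for all $t$. If $v=0$, then $\tau_v=\rho\notin Z$. In that case $I_r$ avoids a fixed neighbourhood of zero for all small $r$, and the same bound holds on $I_r$. In both cases, for small $r$ and with $C$ independent of $r$,
$$\limsup_n\frac{\nu_n(\mathcal B_0(r))}{w_n}\le C\int_{I_r}(1+t^2)e^{-2\pi|t|}\,\mathrm dt.$$
By Lemma S4, the sets $I_r$ decrease to a null set. The integral therefore tends to zero. ∎

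## S5. Proof of Proposition 1

### A. Converse

The test $M$ rejects $\rho_n$ with probability $\varepsilon_n+x$, where $x=\operatorname{Tr}\rho_nN\le\bar\alpha_n$. Lemma S1 gives $\kappa\ge c\varepsilon_n/n$ at level $\varepsilon_n$, so $x=o(\kappa)$. By (S1),
$$\operatorname{Tr}\sigma_nM\ge\beta_n^*(\varepsilon_n+x)\ge(1-o(1))\beta_n^*(\varepsilon_n).$$
Divide by $1-\delta_n$. The other bound is symmetric.

### B. Achievability

Fix $\eta\in(0,1]$. We first show that, for all large $n$, some three-outcome test satisfies
$$\begin{aligned}\operatorname{Tr}\rho_n(1-M)&\le\varepsilon_n,&\operatorname{Tr}\sigma_nM&\le(1+\eta)^2\beta_n^*(\varepsilon_n),\\\operatorname{Tr}\sigma_n(1-N)&\le\delta_n,&\operatorname{Tr}\rho_nN&\le(1+\eta)^2\alpha_n^*(\delta_n).\end{aligned}\tag{S15}$$
Conditions (1) and (S2) give, for large $n$,
$$\beta_n^*(\varepsilon_n)\le e^{-cn}\delta_n,\qquad\alpha_n^*(\delta_n)\le e^{-cn}\varepsilon_n.\tag{S16}$$

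If the states commute, take the Neyman–Pearson tests $T,S$ at levels $\varepsilon_n,\delta_n$. Then $T$ and $1-S$ are threshold tests for the same likelihood ratio, so one dominates the other. By (S16), $\operatorname{Tr}\sigma_nT<\operatorname{Tr}\sigma_n(1-S)$. Hence $T+S\le1$, and (S15) follows. From now on, assume that $[\rho,\sigma]\ne0$.

Let $\varepsilon'_n$ be the smallest number in $[\varepsilon_n/2,\varepsilon_n]$ with $\beta_n^*(\varepsilon_n')\le(1+\eta)\beta_n^*(\varepsilon_n)$. Let $T$ and $\kappa$ now refer to level $\varepsilon'_n$. Either $\varepsilon'_n=\varepsilon_n/2$, or the defining inequality is an equality and (S1) applies. In both cases,
$$\varepsilon_n-\varepsilon_n'\ge\frac\eta2\min\{\varepsilon_n',\kappa\}\ge\frac{c\eta\,\varepsilon_n}n,\tag{S17}$$
where the last step uses Lemma S1. Define $\delta'_n$ and $S$ in the same way.

It is enough to show that every subsequence has a further subsequence on which (S15) holds. We may thus assume that each of $\varepsilon_n,\delta_n$ is either bounded below by a power of $n$ or is $n^{-\omega(1)}$. Up to symmetry, there are three cases.

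*Case 1: both are bounded below by a power of $n$.* Take $X,Y$ from Proposition 4, and set $M=X^\dagger TX$ and $N=Y^\dagger SY$. Then $M+N\le1$, and the error bounds in (S15) hold. The two correct-guess probabilities differ from those of $T,S$ by at most $2n^{-k}$. For $k$ large enough, the margin (S17) absorbs this change.

*Case 2: both are $n^{-\omega(1)}$.* Apply Lemma S6 to $T$ at level $\varepsilon_n'$. Apply its mirror image to $S$, obtaining $\zeta=(1-S)\sqrt{\sigma_n}$, $\nu'_n$, $v'$ and $w'_n$. Insert a partition of $\mathcal K$ subordinate to the three sets $\mathcal B_j(r)$. Hölder's inequality gives
$$\|\xi^\dagger\zeta\|_1\le\sum_{j=0}^2\sqrt{\nu_n(\mathcal B_j(r))\,\nu'_n(\mathcal B_j(r))}.$$
By (S9) and (S10), the terms $j=1,2$ are $o(\sqrt{w_nw_n'})$. For small $r$, the term $j=0$ is eventually an arbitrarily small multiple of $\sqrt{w_nw_n'}$. Thus $\|\xi^\dagger\zeta\|_1=o(\sqrt{w_nw_n'})$.

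We also have $w_nw'_n\ge\varepsilon_n\delta_n/(4n)$. Therefore (S5), Lemma S2 and condition (1) give
$$\|\sqrt{\rho_n}\,TS\sqrt{\sigma_n}\|_1\le\|\xi^\dagger\zeta\|_1+3(n+1)^{2d^2}F^{n/2}=o\big(\sqrt{w_nw_n'}\big).$$
By (S9) and (S17), the margins $x=\varepsilon_n-\varepsilon_n'$ and $y=\delta_n-\delta_n'$ are at least $c\eta w_n$ and $c\eta w'_n$. Lemma S3 now yields (S15).

*Case 3: $\varepsilon_n$ is bounded below by a power of $n$, and $\delta_n=n^{-\omega(1)}$.* Obtain $\zeta,\nu_n',v',w_n'$ as in Case 2. Apply Lemma S5 with $v=0$, this $v'$, and $k$ so large that $n^{-k}=o(\varepsilon_n/n)$. As in Case 1, $M=X^\dagger TX$ satisfies the first line of (S15).

We have $M\le(1+\mathsf E(g))^{-1}\le(1+n^{-k})^{-1}$. Hence $G=(1-M)^{-1}-1$ satisfies
$$0\le G\le2n^kM,\qquad G\le\mathsf E(g)^{-1}\le\mathsf E(1/g).$$
Take $N=S_G$. By (S4), $N\le S$ and $N\le(1+G)^{-1}=1-M$. Moreover,
$$\begin{aligned}\operatorname{Tr}\sigma_n(S-N)&\le\|G^{1/2}(\sqrt{\sigma_n}-\zeta)\|_2^2\\&\le4n^k\operatorname{Tr}\sigma_nM+2\nu_n'(\mathcal B_0(r))+2n^{-k}\nu_n'(\mathcal B_1(r))+2n^k\nu_n'(\mathcal B_2(r)).\end{aligned}$$
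The first term is $o(w_n')$ by (S16) and (S9). The third and fourth are $o(w'_n)$ by the mirror images of (S9) and (S10). For small $r$, the second is eventually an arbitrarily small multiple of $w'_n$. The margin $\delta_n-\delta_n'\ge c\eta w'_n$ therefore absorbs the loss. This proves (S15) in all cases.

Now let $\eta$ tend to zero sufficiently slowly. To obtain the exact conclusive probabilities, solve
$$a\operatorname{Tr}\rho_nM+b\operatorname{Tr}\rho_nN=1-\varepsilon_n,\qquad a\operatorname{Tr}\sigma_nM+b\operatorname{Tr}\sigma_nN=1-\delta_n.$$
The off-diagonal coefficients tend to zero, while the diagonal coefficients and right-hand sides stay away from zero. So $a,b>0$ for large $n$, and (S15) then forces $a,b\le1$. The test $(aM,bN)$ has the prescribed conclusive probabilities and satisfies the upper bounds in (2). By (S16), the converse applies to it and gives the matching lower bounds. ∎
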